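# Receding-Horizon Policy Gradient Solves LQR with Any Fixed Fraction of Improvement per Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding-horizon policy gradient (RHPG) learns the linear quadratic regulator (LQR) through a backward sequence of one-step problems. Existing guarantees require every problem to be solved to a tolerance that vanishes with the target accuracy $\epsilon$. We remove this requirement. It suffices that each stage close, at every state, a fixed fraction $\gamma>0$ of the optimality gap of the gain it inherits. The fraction can be arbitrarily small, regardless of the system. For every initial gain and terminal weight, a stabilizing $\epsilon$-accurate gain is obtained after a polynomial transient and $\mathcal O((\tau+\gamma^{-1})\log(1/\epsilon))$ further stages, where $\tau$ is a time constant of the optimal closed loop. The latter bound has optimal order. We also prove global linear convergence of RHPG with one stochastic two-point gradient step per stage.

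## 1 Introduction

Policy gradient (PG) methods design controllers from simulated costs, and LQR is the standard test of their theory [3], [4]. Their usual analysis starts from a stabilizing gain, which is hard to find without a model. Zhang and Başar [1] avoid this difficulty through dynamic programming. Their RHPG algorithm fixes a horizon $N$ and optimizes one gain at a time, backward in time, so that every simulated cost is finite.

The main theorem of [1] is a generalized principle of optimality: solving every stage to accuracy $\mathcal O(\epsilon)$ yields an output that is $\epsilon$-close to the optimal gain. Such a statement treats RHPG as a small perturbation of the Riccati recursion. It leaves open what happens when the stages are solved crudely. In that regime the gains may fail to stabilize for many stages, and the cost-to-go grows exponentially meanwhile.

We show that RHPG converges in this regime too. Our main result, Theorem 3.2, replaces accuracy at each stage by a fixed fraction of improvement over the previous gain. Otherwise the inner solver may be adversarial. We complement this with a sharp tolerance for absolute errors (Theorem 3.1) and a model-free implementation without an inner optimization loop (Proposition 3.3).

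### 1.1 Literature Review

The closest work besides [1] is that of Neshaei Moghaddam, Olshevsky and Gharesifard [2]. They correct an error in the propagation bound of [1] and improve the bound using the Riemannian nonexpansiveness of the Riccati map [14]. The requirements compare as follows, with $P^*$ the optimal cost matrix and system constants omitted.

| Result | Intermediate stages | Output stage | Terminal weight |
|---|---|---|---|
| [1], as stated | error $\epsilon$ | error $\epsilon$ | $Q_N\succeq0$ |
| [2, Thm. 3.2] | error $\sqrt{\epsilon/N}$ | error $\epsilon$ | $Q_N\succeq P^*$ |
| Theorem 3.1 | error $\sqrt\epsilon$ | error $\epsilon$ | $Q_N\succeq0$ |
| Theorem 3.2 | any fixed fraction of improvement | the same | $Q_N\succeq0$ |

Among other perturbation results, [7] proves local input-to-state stability of value iteration under model errors. Relaxed dynamic programming [8] permits errors proportional to the running cost and obtains a constant-factor approximation.

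Partial gain updates also occur in single-loop methods. The LQR actor-critic iteration of [9] converges geometrically from a stabilizing gain and a critic satisfying a matrix inequality, and its critic error decreases monotonically. The $H_\infty$ method of [10] converges from zero when its value update is slow relative to its gain update. Our setting has neither monotonicity nor a slowed value update. For discounted Markov decision processes, [11] analyzes mirror descent with one-step evaluation. Proposition 3.3 uses the standard three-point telescoping argument of mirror descent.

The sample bounds stated in [1], [2] are $\tilde{\mathcal O}(\epsilon^{-2})$. Logarithmic dependence on $\epsilon$ is known for two-point random search from a stabilizing gain [5], and discounting can supply such a gain [6]. The contribution of Proposition 3.3 is that RHPG attains this dependence with a single update per stage.

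Our improvement condition resembles the forcing condition of inexact Newton methods [12]. The proof propagates a factor of a bound on successive cost differences, in the spirit of Chandrasekhar-type recursions [13].

### 1.2 Notations

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $a_+=\max\{a,0\}$. A gain $K$ is stabilizing if $A-BK$ has spectral radius less than one.

## 2 Preliminaries

### 2.1 Infinite-Horizon LQR

Let $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $(A,B)$ stabilizable. The initial state has a zero-mean law $\mathcal D$ with covariance $\Sigma_0\succ0$. The objective is $\mathbb E\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$, where $Q,R\succ0$. For $P\succeq0$, define

$$
\begin{aligned}
T_K(P)&=Q+K^\top RK+(A-BK)^\top P(A-BK),& H(P)&=R+B^\top PB,\\
\mathcal K(P)&=H(P)^{-1}B^\top PA,& \mathcal R(P)&=T_{\mathcal K(P)}(P).
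\end{aligned}
$$

Completing the square gives

$$
T_K(P)=\mathcal R(P)+(K-\mathcal K(P))^\top H(P)(K-\mathcal K(P)).\tag{2.1}
$$

The optimal control is $u_t=-K^*x_t$, where $K^*=\mathcal K(P^*)$ and $P^*$ is the positive definite fixed point of $\mathcal R$. Put $A_*=A-BK^*$, $H^*=H(P^*)$, and

$$
\beta=\|(P^*)^{1/2}A_*(P^*)^{-1/2}\|,\qquad \tau=\frac1{1-\beta^2},\qquad |K|_*=\|(H^*)^{1/2}K(P^*)^{-1/2}\|.
$$

Here $\beta<1$ because $A_*^\top P^*A_*\preceq P^*-Q$. It is the contraction factor used in [1], [2]. We have $\|K\|^2\le |K|_*^2\|P^*\|/\lambda_{\min}(R)$. Since $B^\top P^*B\preceq H^*$, the triangle inequality gives

$$
|K-K^*|_*<1-\beta\quad\Longrightarrow\quad K\text{ is stabilizing}.\tag{2.2}
$$

### 2.2 Finite-Horizon LQR

Fix a horizon $N\ge2$ and a terminal weight $Q_N\succeq0$. Gains $\tilde K_{N-1},\dots,\tilde K_0$ determine the cost-to-go matrices

$$
\tilde P_N=Q_N,\qquad \tilde P_h=T_{\tilde K_h}(\tilde P_{h+1}).
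$$

At stage $h$, RHPG freezes the later gains. A rollout from $x$ that uses $K$ at time $h$ returns $J_h(K;x)=x^\top T_K(\tilde P_{h+1})x$. The stage objective $J_h(K)=\mathbb E_{x\sim\mathcal D}J_h(K;x)$ is minimized by $\tilde K_h^*=\mathcal K(\tilde P_{h+1})$. Define the gap matrix

$$
\mathcal G_h(K)=(K-\tilde K_h^*)^\top H(\tilde P_{h+1})(K-\tilde K_h^*).
$$

By (2.1), $x^\top\mathcal G_h(K)x$ is the suboptimality of $K$ at state $x$. The output of RHPG is $\tilde K_0$.

## 3 Receding-Horizon Policy Gradient

### 3.1 LQR with Dynamic Programming

We begin with an elementary estimate for the absolute errors $\Delta_h=\tilde K_h-\tilde K_h^*$.

**Theorem 3.1.** *Let $\ell\ge2$ satisfy $P^*\preceq\ell Q$ and $Q_N\preceq\ell P^*$. Let $\xi\ge0$, and suppose that $\Delta_h^\top H^*\Delta_h\preceq(\xi/\ell)Q$ for $1\le h\le N-1$. If $e:=\ell\beta^{2(N-2)}+\xi\le1/2$, then*

$$
|\tilde K_0-K^*|_*\le2e+|\Delta_0|_*.
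$$

The proof is in Appendix A. The required horizon has the same leading term as in [1], [2], while the tolerance is of order $\sqrt\epsilon$ uniformly in $N$.

### 3.2 Algorithm Design

From now on, $\tilde K_{N-1}$ is an arbitrary initial gain, and stage $h$ starts from $\tilde K_{h+1}$. For fixed $\gamma\in(0,1]$ and $\xi\ge0$, we ask only that

$$
\mathcal G_h(\tilde K_h)\preceq(1-\gamma)\,\mathcal G_h(\tilde K_{h+1})+\xi Q,\qquad h=N-2,\dots,0.\tag{3.1}
$$

Small absolute errors are the case $\gamma=1$, as Appendix A shows. For $\gamma<1$, the errors $\Delta_h$ can be arbitrarily large.

One preconditioned step is enough for (3.1). Write $H=H(\tilde P_{h+1})$ and $F=H(\tilde K_{h+1}-\tilde K_h^*)=\frac12\nabla J_h(\tilde K_{h+1})\Sigma_0^{-1}$. If $H\preceq\hat H\preceq H/\gamma$, the update $\tilde K_h=\tilde K_{h+1}-\hat H^{-1}F$ lowers the gap matrix by

$$
F^\top(2\hat H^{-1}-\hat H^{-1}H\hat H^{-1})F\succeq F^\top\hat H^{-1}F\succeq\gamma\,\mathcal G_h(\tilde K_{h+1}).
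$$

The preconditioner may change arbitrarily between stages. This covers damped Newton steps and, for $m=1$ and $\Sigma_0=I$, gradient steps with stepsize in $[\gamma/(2H),1/(2H)]$.

### 3.3 Bias under Partial Improvement

The initialization enters our bound only through the logarithm of

$$
\Lambda=2+\big\|Q^{-1/2}\big(P^*+\tilde P_{N-1}+T_{\tilde K_{N-1}}(\tilde P_{N-1})\big)Q^{-1/2}\big\|.
$$

This number is determined by the system, the terminal weight and the initial gain. It satisfies $\Lambda\ge\max\{5,\tau\}$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\gamma\in(0,1]$ and $0\le\xi\le10^{-7}\gamma^4/\tau^3$, and set*

$$
N_1=\frac{Cn\tau^3}{\gamma^2}\log^2\frac\Lambda\gamma,\qquad \sigma=\min\Big\{\frac1{2\tau},\frac\gamma8\Big\}.
$$

*For every $Q_N\succeq0$, every initial gain, every $N\ge N_1$ and every sequence satisfying (3.1),*

$$
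|\tilde K_0-K^*|_*\le(1-\sigma)^{N-N_1}+\frac{8\sqrt\xi}{\gamma},\tag{3.2}
$$

$$
|\tilde K_0^*-K^*|_*\le(1-\sigma)^{N-N_1}+\frac{300\,\tau\xi}{\gamma^2}.\tag{3.3}
$$

*Moreover, $\tilde K_0$ is stabilizing if $N\ge N_1+\sigma^{-1}\log(4\tau)$.*

With $\xi=0$, accuracy $\epsilon$ takes $N_1+\mathcal O((\tau+\gamma^{-1})\log(1/\epsilon))$ stages, and the requirement on a stage depends on neither $\epsilon$ nor the system. If the output stage is solved accurately, (3.3) also permits a slack $\xi$ of order $\epsilon$. The proof is in Appendix B.

**Remark.** The difficulty is that the cost-to-go might grow faster than the gains improve. We bound its growth in one stage by a matrix $VV^\top$ and measure $V$ relative to the current cost by a log-determinant. This potential starts at $n\log\Lambda$ and never increases. When it barely decreases, $B^\top V$ must be small. The current closed loop then acts on $V$ almost as the optimal one does, so $V$ contracts even if the current gain is not stabilizing.

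### 3.4 PG Update and Sample Complexity

A single stochastic gradient step need not satisfy (3.1). A separate argument shows that it also suffices, provided the stepsize does not increase too quickly.

Assume that $\Sigma_0$ is known, and choose coordinates in which $\Sigma_0=I$. Let $\mu$ and $s$ be bounds such that

$$
\mathbb E[\|x\|^2xx^\top]\preceq\mu I,\qquad s\ge\operatorname{tr}P^*/\lambda_{\min}(Q),
$$

and put $\alpha=1/(8mn\mu s^2)$.

**Algorithm 1 (RHPG with one update per stage).** Choose any $\tilde K_{N-1}$ and $r>0$. Set $\tilde\eta_{N-1}=\alpha/\operatorname{tr}R$. For $h=N-2,\dots,0$:

1. Measure $\operatorname{tr}H(\tilde P_{h+1})$ and set $\tilde\eta_h=\min\{(1+\frac1{4s})\tilde\eta_{h+1},\ \alpha/\operatorname{tr}H(\tilde P_{h+1})\}$.
2. Independently draw $x\sim\mathcal D$ and $U$ uniform on the unit Frobenius sphere. Compute
$$g=\frac{mn}{2r}\big[J_h(\tilde K_{h+1}+rU;x)-J_h(\tilde K_{h+1}-rU;x)\big]U.$$
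3. Set $\tilde K_h=\tilde K_{h+1}-\tilde\eta_hg$.

Step 1 takes $2m+1$ rollouts from one observed state $z\ne0$. Indeed, let $U_i=\mathbf e_iz^\top/\|z\|^2$, where $\mathbf e_i$ is the $i$th coordinate vector. Then $J_h(U_i;z)+J_h(-U_i;z)-2J_h(0;z)=2H(\tilde P_{h+1})_{ii}$.

**Proposition 3.3.** *Let $\epsilon>0$, $\delta\in(0,1)$ and $\bar\Phi=s\|\tilde K_{N-1}-K^*\|_F^2+\Lambda\operatorname{tr}P^*/\operatorname{tr}R$. If*

$$
N\ge1+\frac{20s^2\|B\|^2\bar\Phi}{\alpha\delta}+\frac{\operatorname{tr}H^*}{\alpha\lambda_{\min}(R)}\log\frac{2\bar\Phi}{\delta\epsilon^2},
$$

*then Algorithm 1 achieves $\|\tilde K_0-K^*\|_F\le\epsilon$ with probability at least $1-\delta$. It uses $(2m+3)(N-1)$ rollouts.*

The proof is in Appendix C. For high confidence, run $\mathcal O(\log(1/\delta))$ independent copies, each with accuracy $\epsilon/3$ and failure probability $1/4$. Return an output that is within $2\epsilon/3$ of a majority of the outputs. By Hoeffding's inequality, this achieves accuracy $\epsilon$ with probability $1-\delta$. It uses $\mathcal O(\log(1/\epsilon)\log(1/\delta))$ rollouts, with polynomial dependence on the other parameters.

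## 4 Examples

Four closed-form examples show the limits of these results.

**The horizon has optimal order.** If $A=0$, then $\tilde K_h^*=K^*=0$, and $\tilde K_h=\sqrt{1-\gamma}\,\tilde K_{h+1}$ satisfies (3.1) with $\xi=0$. The error decays as $(1-\gamma)^{N/2}$.

For a scalar system with $AB\ne0$, the map $\mathcal R$ is strictly increasing and $\mathcal R'(P^*)=\beta^2$. Exact stages started from $\tilde P_{N-1}\ne P^*$ therefore leave an error $\beta^{2N+o(N)}$. For $\gamma\le1/2$ and $\tau\ge2$, the direct sum of the two systems needs $\Omega((\tau+\gamma^{-1})\log(1/\epsilon))$ stages as $\epsilon\to0$.

**The tolerance $\sqrt\epsilon$ has optimal order.** In the same scalar system, take $Q_N=P^*$ and make a single error $\Delta_1=d$. Then $\tilde P_1=P^*+H^*d^2$, and the output error is of order $d^2$ as $d\to0$.

**The warm start is needed.** In a scalar system, $\tilde K_h=(1-\sqrt{1-\gamma})\tilde K_h^*$ closes a fraction $\gamma$ of the gap of the zero gain. However, $|A-B\tilde K_h|\ge\sqrt{1-\gamma}\,|A|$, so no iterate is stabilizing when $(1-\gamma)A^2\ge1$. The same threshold appears in filtering with intermittent observations [15].

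**Improvement on average is not enough.** Take

$$
A=\begin{pmatrix}0&a\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q=Q_N=\Sigma_0=I,\qquad R=1,
$$

with $a>4$ and $N$ odd. Here $\mathcal K(P)=(0,\ aP_{11}/(1+P_{11}))$. Set $\tilde K_h=(1,a/2)$ for even $h$ and $\tilde K_h=(0,3a/4)$ for odd $h$. Then $(\tilde P_h)_{11}$ is $3$ for even $h$ and $1$ for odd $h$.

Odd stages are exact. At even stages $h<N-1$, we have $\tilde K_h^*=(0,a/2)$, so

$$
\operatorname{tr}\mathcal G_h(\tilde K_h)=\frac{16}{a^2}\operatorname{tr}\mathcal G_h(\tilde K_{h+1}).
$$

Yet $A-B\tilde K_0$ has eigenvalue $-1$. Since $a$ can be arbitrarily large, Theorem 3.2 fails for every $\gamma<1$ if (3.1) is replaced by its trace.

## 5 Discussions

### 5.1 Tradeoffs between Horizon and Work per Stage

Once $\gamma$ is of order $1/\tau$, the coefficient of $\log(1/\epsilon)$ in the horizon has the same order as in the bound for exact dynamic programming. Further work per stage mainly reduces the transient $N_1$. We do not claim that the powers of $n$, $\tau$ and $\gamma$ in $N_1$ are optimal.

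### 5.2 Scope of the Oracle Model

Theorems 3.1 and 3.2 concern only the gains, so they apply however those gains are computed. Proposition 3.3 assumes noiseless dynamics and exact rollout costs, as does the main setting of [1]. In addition, it uses the initial covariance and repeated rollouts from one observed state. These rollouts supply the curvature on which the stepsize in [1] also depends.

## 6 Conclusion

RHPG does not need a small tolerance in its subproblems. Any fixed fraction of statewise improvement over the inherited gain gives global linear convergence on every stabilizable LQR problem with positive definite weights. With a suitable stepsize, so does one two-point gradient step per stage.

## References

[1] X. Zhang and T. Başar. Revisiting LQR control from the perspective of receding-horizon policy gradient. arXiv:2302.13144.

[2] A. Neshaei Moghaddam, A. Olshevsky and B. Gharesifard. Sample complexity of linear quadratic regulator without initial stability. arXiv:2502.14210.

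[3] M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[4] D. Malik et al. Derivative-free methods for policy optimization: Guarantees for linear quadratic systems. *JMLR*, 2020.

[5] H. Mohammadi, M. Soltanolkotabi and M. R. Jovanović. On the linear convergence of random search for discrete-time LQR. *IEEE Control Systems Letters*, 2021.

[6] J. Perdomo, J. Umenberger and M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. *NeurIPS*, 2021.

[7] B. Song, C. Wu and A. Iannelli. Convergence and robustness of value and policy iteration for the linear quadratic regulator. arXiv:2411.04548.

[8] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automatic Control*, 2006.

[9] Geometric convergence of a single-loop actor-critic iteration for discrete-time LQR. arXiv:2612.43293.

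[10] Convergence and divergence of a single-loop policy gradient method for discrete-time $H_\infty$ state-feedback control. arXiv:2612.45609.

[11] J. Liu, W. Li and K. Wei. On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

[12] R. Dembo, S. Eisenstat and T. Steihaug. Inexact Newton methods. *SIAM J. Numerical Analysis*, 1982.

[13] M. Morf, G. Sidhu and T. Kailath. Some new algorithms for recursive estimation in constant, linear, discrete-time systems. *IEEE Trans. Automatic Control*, 1974.

[14] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control and Optimization*, 1993.

[15] B. Sinopoli et al. Kalman filtering with intermittent observations. *IEEE Trans. Automatic Control*, 2004.

## Appendix

We number the stages in the order of computation:

$$
K_k=\tilde K_{N-1-k},\qquad P_k=\tilde P_{N-k},\qquad H_k=H(P_k).
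$$

Thus $P_0=Q_N$, $P_{k+1}=T_{K_k}(P_k)$, and the output is $K_{N-1}$. Note that $P_k\succeq Q$ for $k\ge1$. We repeatedly use

$$
\mathcal R(P)\preceq T_{K^*}(P)=P^*+A_*^\top(P-P^*)A_*.
$$

### A. Proof of Theorem 3.1

The following lower bound holds for every sequence of gains.

**Lemma A.1.** *Suppose $P^*\preceq\ell Q$, and put $Y_k=\ell(A_*^{k-1})^\top P^*A_*^{k-1}$. Then $P_k\succeq\mathcal R(P_{k-1})\succeq P^*-Y_k$ for $k\ge1$.*

*Proof.* The first inequality follows from (2.1). The identities $P^*=Q+A_*^\top P^*A$ and $RK^*=B^\top P^*A_*$ give, for all $x,y,u$,

$$
y^\top P^*x=y^\top Qx-(K^*y)^\top Ru+(A_*y)^\top P^*(Ax+Bu).
$$

The number $x^\top\mathcal R(P_{k-1})x$ is the cost of a $k$-step trajectory $(x_t,u_t)$ from $x$. Let $(y_t,v_t)$ be the infinite-horizon optimal trajectory from $x$, and let $j=k-1$. Iterating the identity yields

$$
x^\top P^*x=\sum_{t<j}(y_t^\top Qx_t+v_t^\top Ru_t)+y_j^\top P^*x_j.
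$$

Bound twice each running product by the sum of the two corresponding squares, and use $2y_j^\top P^*x_j\le\ell y_j^\top P^*y_j+x_j^\top Qx_j$. This gives $2x^\top P^*x\le x^\top(P^*+Y_k+\mathcal R(P_{k-1}))x$. ∎

In Appendices A, B and D, change state and input coordinates so that $P^*=I$ and $H^*=I$. The hypotheses and the numbers $\beta,\tau,\Lambda$ are unchanged, and $|\cdot|_*$ becomes the spectral norm. We then have $Q\preceq I$, $\|B\|\le1$ and $\|A_*\|=\beta\le1-1/(2\tau)$.

Since $H(P)(\mathcal K(P)-K^*)=B^\top(P-I)A_*$,

$$
\|P-I\|\le e\le\tfrac12\quad\Longrightarrow\quad\|H(P)-I\|\le e,\qquad\|\mathcal K(P)-K^*\|\le2e.\tag{A.1}
$$

To prove the theorem, suppose $P_k\preceq\ell I$ for some $k\le N-2$, as holds for $k=0$. Then $H_k\preceq\ell I$, so the gap matrix of $K_k$ is at most $\xi Q$. Hence

$$
P_{k+1}\preceq T_{K^*}(P_k)+\xi Q\preceq\ell I-(\ell-1)Q+\xi Q\preceq\ell I.
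$$

By induction, these inequalities hold for all $k\le N-2$. Iterating the first and using $\sum_j(A_*^j)^\top QA_*^j\preceq I$ gives $P_{N-1}-I\preceq(\ell\beta^{2(N-1)}+\xi)I$. With Lemma A.1, we obtain $\|P_{N-1}-I\|\le e$. Now apply (A.1). ∎

### B. Proof of Theorem 3.2

Extend the sequence indefinitely by exact stages, which satisfy (3.1). For $k\ge1$, define

$$
M_k=T_{K_{k-1}}(P_k)+\xi Q,\qquad \Gamma_k=T_{K_{k-1}}(P_k)-\mathcal R(P_k),\qquad G_k=M_k-P_{k+1}.
$$

Condition (3.1) says that $G_k\succeq\gamma\Gamma_k\succeq0$.

The definition of $\Lambda$ gives $P_1\preceq\Lambda Q$ and $P_2\preceq M_1\preceq\Lambda Q\preceq\Lambda P_1$. If $P_k\preceq\Lambda P_{k-1}$, then $M_k\preceq\Lambda T_{K_{k-1}}(P_{k-1})=\Lambda P_k$. Therefore

$$
P_{k+1}\preceq\Lambda P_k,\qquad P_k\preceq\Lambda^kI\qquad(k\ge1).\tag{B.1}
$$

The key step is the next lemma, proved in Appendix D.

**Lemma B.1.** *For $k\ge2$, there are $V_k\in\mathbb R^{n\times n}$ and $t_k\ge0$ with $\sum_kt_k\le n\gamma^{-1}\log\Lambda$ such that, writing $W_k=(A-BK_{k-1})^\top V_k$:*

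1. *$V_kV_k^\top\preceq P_k$ and $M_k\preceq(1+\xi)P_k+W_kW_k^\top$.*
2. *$\|H_k^{-1/2}B^\top V_k\|\le2\sqrt{t_k}$.*
3. *If $t_k\le1/2$, then $\|V_{k+1}\|\le(1+t_k)\big(\|W_k\|+\sqrt{t_k\|G_k\|}\big)$.*

**Step 1: reaching a neighborhood of $P^*$.** Put

$$
\psi_k=(\|P_k\|-1)_+,\qquad \varepsilon_k=\Lambda\beta^{2(k-1)},\qquad \theta=10^{-6}\gamma^2/\tau^2.
$$

Lemma A.1 with $\ell=\Lambda$ gives $P_k\succeq\mathcal R(P_{k-1})\succeq(1-\varepsilon_k)I$. Let $k_0=2+\lceil\tau\log(\Lambda/\theta)\rceil$, so that $\varepsilon_{k-1}\le\theta$ for $k\ge k_0$. Let $k_1$ be the first $k\ge k_0$ with $\psi_k\le\theta$, or $\infty$ if there is none. We bound $k_1$ using

$$
\Psi_k=\psi_k+4\tau\|V_k\|^2.
$$

Fix $k_0\le k<k_1$ and omit the subscript $k$. Since $\psi>\theta$ and $\xi\le\gamma\theta/(4\tau)$,

$$
\xi(1+\psi)\le\frac{\gamma\psi}{2\tau},\qquad (1-\psi)I\preceq\mathcal R(P)\preceq T_{K^*}(P)\preceq(1+\beta^2\psi)I.\tag{B.2}
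$$

Condition (3.1) gives $P_{k+1}\preceq(1-\gamma)M+\gamma(\mathcal R(P)+\xi Q)$. By part 1 of the lemma and (B.2),

$$
\psi_{k+1}\le\Big(1-\frac\gamma{2\tau}\Big)\psi+\|W\|^2.\tag{B.3}
$$

Let $D=\|M-\mathcal R(P)\|$. Both $\|\Gamma\|$ and $\|G\|$ are at most $D$, and the same two facts give $D\le3\psi+\|W\|^2$. Applying (2.1) to $K_{k-1}$ and to $K^*$ yields

$$
\|H^{1/2}(K_{k-1}-K^*)\|\le\sqrt D+\sqrt{2\psi}.
$$

Because $W=A_*^\top V-(K_{k-1}-K^*)^\top B^\top V$, part 2 implies

$$
\|W\|\le\beta\|V\|+2\sqrt t\,\big(\sqrt D+\sqrt{2\psi}\big).\tag{B.4}
$$

Suppose first that $t\le1/100$. Since $\|V\|\le\sqrt\Psi/2$,

$$
\sqrt D\le\sqrt{3\Psi}+\tfrac12\sqrt\Psi+\tfrac15\big(\sqrt D+\sqrt{2\Psi}\big),
$$

so $\sqrt D\le3.5\sqrt\Psi$. Then (B.4) and part 3 give

$$
\|W\|\le\beta\|V\|+10\sqrt{t\Psi},\qquad \|V_{k+1}\|\le\beta\|V\|+14\sqrt{t\Psi}.
$$

Use $(ca+b)^2\le ca^2+b^2/(1-c)$ with $c=1-1/(2\tau)\ge\beta$. Both $\|W\|^2$ and $\|V_{k+1}\|^2$ are then at most $c\|V\|^2+392\tau t\Psi$. As $(1+4\tau)c\le4\tau-1$, combining this with (B.3) gives

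$$
\Psi_{k+1}\le\Big(1-\frac\gamma{4\tau}+1960\tau^2t_k\Big)\Psi_k.\tag{B.5}
$$

There are at most $100n\gamma^{-1}\log\Lambda$ indices with $t_k>1/100$. For these, (B.1) and part 1 give

$$
\Psi_{k+1}\le5\tau\|P_{k+1}\|\le5\tau\Lambda(1+\psi_k)\le(10\tau\Lambda/\theta)\Psi_k.\tag{B.6}
$$

Also $\Psi_{k_0}\le5\tau\Lambda^{k_0}$. Multiplying the bounds (B.5) and (B.6) over the intervening indices shows that every $k\in[k_0,k_1)$ satisfies

$$
\log\theta<\log\Psi_k\le\log(5\tau\Lambda^{k_0})-\frac{\gamma(k-k_0)}{4\tau}+\frac{n\log\Lambda}\gamma\Big(1960\tau^2+100\log\frac{30\tau\Lambda}\theta\Big).
$$

Let $L=\log(\Lambda/\gamma)\ge1$. Since $\tau\le\Lambda$, we have $\log(1/\theta)=\mathcal O(L)$ and $k_0=\mathcal O(\tau L)$. Thus $k_1=\mathcal O(n\tau^3\gamma^{-2}L^2)$ with an absolute constant. Choose $C$ so that $k_1+1\le N_1$.

**Step 2: local convergence.** Put $e_k=\max\{\psi_k,\varepsilon_k\}\ge\|P_k-I\|$ and $b_k=\|K_{k-1}-K^*\|$. For $k\ge k_1$, define

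$$
y_k=10^{-4}\frac{\gamma^2}\tau(1-\sigma)^{k-k_1}+\frac{146\tau\xi}{\gamma^2}.
$$

The assumption on $\xi$ gives $y_k\le\gamma^2/(5000\tau)$. We prove by induction that

$$
e_k\le y_k,\qquad b_k\le(32y_k+6\sqrt\xi)/\gamma.\tag{B.7}
$$

At $k=k_1$, we have $e_k\le\theta$. Moreover, $P_{k-1}\succeq(1-\theta)I$, so (2.1) gives

$$
(1+\theta)I\succeq P_k\succeq(1-\theta)\big[I+(K_{k-1}-K^*)^\top(K_{k-1}-K^*)\big].
$$

Hence $b_k^2\le3\theta$, and (B.7) holds at $k_1$.

Assume (B.7) at $k$. By (3.1) and (A.1), the norm $a$ of the gap matrix of $K_k$ satisfies

$$
(1-e_k)\|K_k-\mathcal K(P_k)\|^2\le a\le(1-\gamma)(1+e_k)(b_k+2e_k)^2+\xi.
$$

Since $e_k\le\gamma/6$, we have $(1-\gamma)(1+e_k)/(1-e_k)\le(1-\gamma/4)^2$. Together with $\psi_{k+1}\le\beta^2\psi_k+a$, this gives

$$
b_{k+1}\le(1-\gamma/4)b_k+4e_k+\sqrt{2\xi},\qquad e_{k+1}\le\beta^2e_k+(b_k+2e_k)^2+\xi.
$$

Substituting (B.7), we obtain

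$$
\begin{aligned}
b_{k+1}&\le\frac{32(1-\gamma/8)y_k+6\sqrt\xi}\gamma\le\frac{32y_{k+1}+6\sqrt\xi}\gamma,\\
e_{k+1}&\le\beta^2y_k+\frac{2312y_k^2+73\xi}{\gamma^2}\le\Big(1-\frac1{2\tau}\Big)y_k+\frac{73\xi}{\gamma^2}\le y_{k+1}.
\end{aligned}
$$

This completes the induction.

The bound on $b_N$ gives (3.2), because $32\cdot146\,\tau\xi/\gamma^3\le2\sqrt\xi/\gamma$. The bound on $e_{N-1}$ and (A.1) give (3.3). Finally, $8\sqrt\xi/\gamma<1/(4\tau)$ and $1-\beta\ge1/(2\tau)$, so the stability claim follows from (2.2). ∎

### C. Proof of Proposition 3.3

Work in the coordinates with $\Sigma_0=I$, and write $\eta_k=\tilde\eta_{N-1-k}$. Let $\Sigma_*=\sum_{j\ge0}A_*^j(A_*^j)^\top$. Since $\operatorname{tr}(\Sigma_*Q)\le\operatorname{tr}P^*$,

$$
I\preceq\Sigma_*\preceq sI,\qquad A_*\Sigma_*A_*^\top=\Sigma_*-I\preceq(1-1/s)\Sigma_*.
$$

Write $\langle X,Y\rangle=\operatorname{tr}(X\Sigma_*Y^\top)$. Take $Y_k$ from Lemma A.1 with $\ell=\Lambda$, and define the nonnegative quantities

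$$
f_k=\operatorname{tr}\big[\Sigma_*(P_k-P^*+Y_k)\big],\qquad w_k=\langle K_k-K^*,K_k-K^*\rangle,
$$

$$
\Phi_k=w_k+\Big(2-\frac1{2s}\Big)\eta_kf_{k+1}.
$$

We have $f_1\le2s\Lambda\operatorname{tr}P^*$ and $\mu,s\ge1$, so $\Phi_0\le\bar\Phi$.

**Step 1: one update.** Let $\mathbb E_k$ denote conditional expectation given the history before the gradient sample at stage $k\ge1$. This history determines $\eta_k$. Put

$$
F=H_k(K_{k-1}-\mathcal K(P_k)),\qquad \hat f=\operatorname{tr}\big[\Sigma_*(T_{K_{k-1}}(P_k)-P^*+Y_{k+1})\big].
$$

Lemma A.1 and (2.1) give $\|F\|_F^2\le\|H_k\|\hat f$. For every $E\in\mathbb R^{m\times n}$,

$$
T_{K_{k-1}+E}(P_k)=T_{K_{k-1}}(P_k)+E^\top F+F^\top E+E^\top H_kE.\tag{C.1}
$$

In particular, $g=2mn\operatorname{tr}(U^\top Fxx^\top)\,U$. Therefore $\mathbb E_kg=2F$ and $\mathbb E_k\langle g,g\rangle\le4mn\mu s\|F\|_F^2$.

Taking $E=-\eta_kg$ in (C.1) and using $\eta_k\|H_k\|\le\alpha$ gives

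$$
\mathbb E_kf_{k+1}\le\hat f-4\eta_k(1-\alpha mn\mu s)\|F\|_F^2\le\hat f.
$$

Next take $E=K^*-K_{k-1}$. Since $T_{K^*}(P_k)-P^*+Y_{k+1}=A_*^\top(P_k-P^*+Y_k)A_*$, we obtain

$$
2\langle F,K_{k-1}-K^*\rangle\ge\hat f-(1-1/s)f_k+\lambda_{\min}(R)w_{k-1}.
$$

Expanding $w_k$ now yields

$$
\mathbb E_kw_k\le(1-2\eta_k\lambda_{\min}(R))w_{k-1}-\Big(2-\frac1{2s}\Big)\eta_k\hat f+2\Big(1-\frac1s\Big)\eta_kf_k.
$$

Combining these bounds with $\eta_k\le(1+\frac1{4s})\eta_{k-1}$ gives

$$
\mathbb E_k\Phi_k\le\Phi_{k-1}-2\eta_k\lambda_{\min}(R)w_{k-1}-\eta_{k-1}f_k/s.\tag{C.2}
$$

Consequently, $\mathbb E\sum_{k\ge1}\eta_{k-1}f_k\le s\bar\Phi$.

**Step 2: small stepsizes are rare.** Let $\bar\eta=\alpha/(2\operatorname{tr}H^*)$. Call stage $k$ slow if $\eta_k<\bar\eta$, and fast otherwise. Put $u_k=(\log(\bar\eta/\eta_k))_+$, so that $u_0=0$.

We always have $\operatorname{tr}H_k\le\operatorname{tr}H^*+\|B\|^2f_k$. If a slow stage has $\eta_k=\alpha/\operatorname{tr}H_k$, then $\operatorname{tr}H_k>2\operatorname{tr}H^*$. Hence $\operatorname{tr}H_k\le2\|B\|^2f_k$, and

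$$
\log\frac{\eta_{k-1}}{\eta_k}\le\frac{\eta_{k-1}}{\eta_k}-1\le\frac{2\|B\|^2}\alpha\eta_{k-1}f_k-1.
$$

At any other slow stage, this logarithm equals $-\log(1+\frac1{4s})\le-\frac1{5s}$. At a fast stage, $u_k=0$. In all cases,

$$
u_k\le u_{k-1}+\frac{2\|B\|^2}\alpha\eta_{k-1}f_k-\frac{\mathbf 1\{k\text{ is slow}\}}{5s}.
$$

Summing shows that the expected number of slow stages is at most $10s^2\|B\|^2\bar\Phi/\alpha$.

**Step 3: contraction.** Let $q=2\bar\eta\lambda_{\min}(R)\le1/(2s)$, and let $\nu_k$ count the fast stages among $1,\dots,k$. At a fast stage, (C.2) gives $\mathbb E_k\Phi_k\le(1-q)\Phi_{k-1}$. Thus $(1-q)^{-\nu_k}\Phi_k$ is a nonnegative supermartingale.

Apply Markov's inequality to this process and to the number of slow stages. With probability at least $1-\delta$,

$$
\Phi_{N-1}\le\frac{2\bar\Phi}\delta\exp(-q\nu_{N-1}),\qquad \nu_{N-1}\ge N-1-\frac{20s^2\|B\|^2\bar\Phi}{\alpha\delta}.
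$$

The choice of $N$ then gives $\|K_{N-1}-K^*\|_F^2\le\Phi_{N-1}\le\epsilon^2$. ∎

### D. Proof of Lemma B.1

We construct $V_k$ inductively so that

$$
P_k-V_kV_k^\top\preceq(1+\xi)P_{k-1},\qquad \Omega_k:=I-V_k^\top P_k^{-1}V_k\succ0.\tag{D.1}
$$

By (B.1), we may start with $V_2=\sqrt{1-1/\Lambda}\,P_2^{1/2}$, for which $\Omega_2=I/\Lambda$.

Assume (D.1) at $k$ and omit the subscript $k$. Write $K=K_{k-1}$, $A_K=A-BK$ and $S=(1+\xi)Q+K^\top RK$. Then $M=S+A_K^\top PA_K\succ0$ and $W=A_K^\top V$. The condition $\Omega\succ0$ implies $VV^\top\preceq P$. Moreover,

$$
M-WW^\top=S+A_K^\top(P-VV^\top)A_K\preceq(1+\xi)T_K(P_{k-1})=(1+\xi)P.
$$

This proves part 1.

**Construction of $V_{k+1}$.** Define

$$
X=M^{-1}W,\qquad Z=P^{-1}V-A_KX,\qquad \Xi=Z^\top PZ+X^\top SX,\qquad \Theta=I-X^\top GX.
$$

Since $V^\top A_KX=X^\top MX$, expansion gives $\Xi=V^\top P^{-1}V-X^\top MX$. Therefore

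$$
0\prec\Omega+\Xi=I-X^\top MX\preceq I,\qquad \Theta=\Omega+\Xi+X^\top P_{k+1}X\succ0.
$$

Set

$$
V_{k+1}=P_{k+1}X\Theta^{-1/2}=(W-GX)\Theta^{-1/2}.\tag{D.2}
$$

Then $\Omega_{k+1}=\Theta^{-1/2}(\Omega+\Xi)\Theta^{-1/2}\succ0$.

For any vectors $v,w$, completing a square and using $G\succeq0$ gives

$$
\begin{aligned}
\|V_{k+1}^\top v\|^2&\ge2v^\top(W-GX)w-w^\top\Theta w\\
&=2v^\top Ww-\|w\|^2+(Xw-v)^\top G(Xw-v)-v^\top Gv\\
&\ge2v^\top Ww-\|w\|^2-v^\top Gv.
\end{aligned}
$$

Taking $w=W^\top v$ shows that $V_{k+1}V_{k+1}^\top\succeq WW^\top-G$. Thus

$$
P_{k+1}-V_{k+1}V_{k+1}^\top\preceq M-WW^\top\preceq(1+\xi)P,
$$

which proves (D.1) at $k+1$.

**Decrease of the potential.** Define $t_k=\gamma^{-1}(\log\det\Omega_{k+1}-\log\det\Omega_k)$. By concavity of $\log\det$,

$$
\begin{aligned}
\gamma t_k&=\log\det(\Omega+\Xi)-\log\det\Omega-\log\det\Theta\\
&\ge\operatorname{tr}\big[(\Omega+\Xi)^{-1}\Xi\big]+\operatorname{tr}(X^\top GX)\\
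&\ge\|\Xi\|+\|X^\top GX\|.
\end{aligned}\tag{D.3}
$$

Hence $t_k\ge0$. Since $\Omega_k\preceq I$ and $\Omega_2=I/\Lambda$, telescoping gives $\sum_kt_k\le n\gamma^{-1}\log\Lambda$.

**Parts 2 and 3.** Put $E=K-\mathcal K(P)$, so that $HE=RK-B^\top PA_K$ and $\Gamma=E^\top HE$. From $V=P(Z+A_KX)$,

$$
B^\top V=(B^\top PZ+RKX)-HEX.
$$

Since $H=B^\top PB+R$ and $K^\top RK\preceq S$, the Cauchy–Schwarz inequality and (D.3) give

$$
\|H^{-1/2}(B^\top PZ+RKX)\|^2\le\|\Xi\|\le t_k.
$$

The improvement condition $G\succeq\gamma\Gamma$ and (D.3) give

$$
\|H^{1/2}EX\|^2=\|X^\top\Gamma X\|\le\gamma^{-1}\|X^\top GX\|\le t_k.
$$

These two bounds prove part 2.

Finally, (D.3) gives $\|GX\|\le\sqrt{t_k\|G\|}$. For $t_k\le1/2$, it also gives $\|\Theta^{-1/2}\|\le(1-t_k)^{-1/2}\le1+t_k$. Substituting these bounds in (D.2) proves part 3. ∎
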